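# A SHORT CONVERGENCE PROOF FOR THE KLESSIG–POLAK METHOD OF FEASIBLE DIRECTIONS WITH FUNCTION APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Klessig and Polak for their adaptive precision method for $\min\{\phi(x)\mid g(x)\le 0\}$. The hypotheses are theirs: $\phi$ and $g$ are continuously differentiable, the feasible set is compact, the approximations to $\phi$ and $\nabla\phi$ converge uniformly, and the approximate costs are bounded below at each precision. As in their algorithm model, an accepted cost value is carried into the next iteration; an example shows that the theorem can fail otherwise.

The proof rests on one continuous function whose level sets describe the discontinuous $\varepsilon$-active tests of the method. We also give a short verification of the approximation hypotheses for strictly concave min max problems whose inner maximization method has a locally uniform ascent property.

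## I. Introduction

The methods of feasible directions of Zoutendijk [2] and Polak [3] need the cost and its gradient at every iterate. When the cost is itself the value of a maximization problem, both can only be approximated. Klessig and Polak [1] gave a version of Polak's method which raises the precision whenever a step gains too little, and which sieves a subsequence $\{z_k\}$ out of its iterates. Their main theorem [1, (3.80)] says that the method either jams up at a stationary point, or produces infinitely many $z_k$, all of whose accumulation points are stationary.

Their proof, the only one known to us, passes through more than twenty intermediate statements. Its length has two causes. First, it compares cost values across changes of precision, near the whole set of accumulation points. Second, the value of the direction finding problem jumps when a constraint enters the $\varepsilon$-active set. This leads to upper semicontinuity estimates for the step, and then to a second index set, further value functions and lower semicontinuity estimates for the sieve.

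We avoid the first difficulty by looking only at iterations which fail. This device is standard in direct search (see Kolda, Lewis and Torczon [4]), and Polak and Wetter [5] used it with adaptive precision. It does nothing for the second difficulty.

For that we use the threshold value of $\varepsilon$ at which the direction finding test changes its answer. The same idea defines the Goldstein modulus of Kong and Lewis [6, Definition 2.2 and Propositions 2.4, 2.6] in unconstrained Lipschitz minimization. Our observation is that in the present setting the threshold has a closed form, (3.7), which is visibly continuous. It is the optimality function of Topkis and Veinott [7] with a sum replaced by a minimum. Its continuity and its stability under gradient errors are obtained just as for their function (compare Larson, Menickelly and Zebiane [8, Proposition 5]). In addition, it reproduces the sieve test exactly. As a result, we never compare the active sets at two different points, and all the semicontinuity estimates disappear.

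Section II treats the control of precision, and Section III proves the main theorem. These two sections use only elementary calculus and compactness. Section IV, which the main proof does not need, concerns min max problems.

## II. A Model for Precision Control

Let $T$ be a compact subset of a normed space and let $\Delta\subset T$. For $x\in T$ and each *level* $j=0,1,2,\dots$, let $C_j(x)\subset\mathbb R$ be a nonempty set of approximate costs. A *trial* at level $j$ is a finite computation which starts from $x\in T$ and $v\in C_j(x)$, and returns $x'\in T$ and $v'\in C_j(x')$. It may involve arbitrary choices.

**2.1 Assumptions:**

(i) For each $j$, the set $\bigcup_{x\in T}C_j(x)$ is bounded below.

(ii) For each $x^*\in T\setminus\Delta$ there are a neighborhood $U$ of $x^*$ in $T$, a $\delta>0$ and an integer $N$ such that every trial from a point of $U$, at a level $j\ge N$, gives $v'-v\le-\delta$.

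**2.2 Algorithm Model**

*Step 0:* Choose $x_0\in T$, $\tau>0$, $\alpha\in(0,1)$ and a level $j$. Set $i=0$.

*Step 1:* Choose $v\in C_j(x_i)$.

*Step 2:* Obtain $(x',v')$ by a trial at level $j$ from $(x_i,v)$.

*Step 3:* If $v'-v>-\tau$ (a *failure*), set $j=j+1$, $\tau=\alpha\tau$, and go to Step 1. Otherwise (a *success*), set $x_{i+1}=x'$, $v=v'$, $i=i+1$, and go to Step 2.

The algorithm *jams up* at $x_i$ if it reaches $x_i$ and all subsequent trials fail.

**2.3 Theorem:** Under (2.1), $j\to\infty$ in every run of (2.2). Either the run jams up at a point of $\Delta$, or $\{x_i\}$ is infinite and has an accumulation point in $\Delta$.

*Proof:* As long as no failure occurs, $j$ and $\tau$ are fixed and each trial lowers $v$ by at least $\tau$. By (i), this cannot go on forever. Hence there are infinitely many failures, $j\to\infty$ and $\tau\to0$.

Let $w_j$ be the iterate at which the failure at level $j$ occurs, and let $x^*\in T$ be an accumulation point of $\{w_j\}$. Suppose that $x^*\notin\Delta$, and take $U,\delta,N$ from (ii). At some level $j\ge N$ we have both $w_j\in U$ and $\tau\le\delta$, so the trial from $w_j$ could not have failed. Thus $x^*\in\Delta$.

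If the run jams up at $x_i$, then $w_j=x_i$ for all large $j$, and so $x_i=x^*$. Otherwise only finitely many failures occur at each index $i$, and $x^*$ is an accumulation point of the infinite sequence $\{x_i\}$. $\square$

This contains [1, Theorem (2.24)], without using its hypotheses (2.4)(i) and (v).

## III. Convergence of the Klessig–Polak Method of Feasible Directions

We now turn to the problem

**3.1** $\qquad \min\{\phi(x)\mid x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n\mid g^q(x)\le0,\ q=1,\dots,m\}.$

For $x\in\Omega$ and $j\ge0$, let $\Phi_j(x)\subset\mathbb R$ and $\nabla_j\Phi(x)\subset\mathbb R^n$ be nonempty sets of approximations to $\phi(x)$ and $\nabla\phi(x)$. Let $e_j\in[0,\infty]$ be the supremum of the errors $|v-\phi(x)|$ and $\|u-\nabla\phi(x)\|_1$ over all $x\in\Omega$, $v\in\Phi_j(x)$ and $u\in\nabla_j\Phi(x)$.

**3.2 Assumptions** (cf. [1, (3.1), (3.11)]):

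(i) $\Omega$ is compact, and $\phi,g^1,\dots,g^m$ are continuously differentiable on an open set containing $\Omega$.

(ii) $e_j\to0$ as $j\to\infty$.

(iii) For each $j$, the set $\bigcup_{x\in\Omega}\Phi_j(x)$ is bounded below.

Let $S=\{h\in\mathbb R^n\mid\|h\|_\infty\le1\}$. For $x\in\Omega$, $u\in\mathbb R^n$ and $\varepsilon\ge0$, put $I(x,\varepsilon)=\{q\mid g^q(x)\ge-\varepsilon\}$ and

**3.3** $\qquad \displaystyle\tilde\Theta(x,u,\varepsilon)=\min_{h\in S}\max\{\langle u,h\rangle;\ \langle\nabla g^q(x),h\rangle,\ q\in I(x,\varepsilon)\}.$

Clearly $\tilde\Theta(x,u,0)\le\tilde\Theta(x,u,\varepsilon)\le0$. The set of *stationary* points is

**3.4** $\qquad \Delta=\{x\in\Omega\mid\tilde\Theta(x,\nabla\phi(x),0)=0\}.$

**3.5 Algorithm** (Klessig and Polak [1, (3.18)])

*Step 0:* Choose $x_0\in\Omega$, a level $j\ge0$, positive numbers $\varepsilon_0,\tau,\rho_0,\lambda_{\min}$, and $\alpha_1,\alpha_2,\alpha_3\in(0,1)$. Write $\rho_k=\alpha_3^k\rho_0$. Set $i=k=0$.

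*Step 1:* Choose $v\in\Phi_j(x_i)$.

*Step 2:* Choose $u\in\nabla_j\Phi(x_i)$. If $\tilde\Theta(x_i,u,0)=0$, set $(x',v')=(x_i,v)$ and go to Step 7.

*Step 3:* Let $\varepsilon$ be the first of $\varepsilon_0,\alpha_1\varepsilon_0,\alpha_1^2\varepsilon_0,\dots$ for which $\tilde\Theta(x_i,u,\varepsilon)\le-\varepsilon$. Let $h$ be any corresponding minimizer in (3.3). Set $\lambda=1$.

*Step 4:* While $x_i+\lambda h\notin\Omega$, halve $\lambda$.

*Step 5:* Set $x'=x_i+\lambda h$ and choose $v'\in\Phi_j(x')$. If $v'-v\le\frac\lambda2\langle u,h\rangle$, go to Step 7.

*Step 6:* If $\lambda\ge\lambda_{\min}/2^j$, halve $\lambda$ and go to Step 4. Otherwise set $(x',v')=(x_i,v)$.

*Step 7:* If $v'-v>-\tau$, set $j=j+1$, $\tau=\alpha_2\tau$, and go to Step 1. Otherwise set $x_{i+1}=x'$, $v=v'$, $i=i+1$.

*Step 8 (Sieve):* Choose $u_i\in\nabla_j\Phi(x_i)$. If $\tilde\Theta(x_i,u_i,\rho_k)\ge-\rho_k$, set $z_k=x_i$ and $k=k+1$. In either case go to Step 2.

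**3.6 Comment:** Steps 1–3, 4–6, 7 and 8 group together Steps 1–7, 8–13, 14–16 and 17–21 of [1, (3.18)]. There, $\varepsilon,\tau,\rho_k$ are called $\varepsilon^1,\varepsilon^2,\varepsilon^3$.

We have made explicit that after a success the accepted value $v'$ serves as the next $v$. The listing in [1] returns to its evaluation step and denotes both numbers by the same symbol. The model [1, (2.9)], through which the theorem is proved there, keeps the value, and the proof of [1, Lemma (2.19)] depends on this. Comment (3.14) and the Appendix deal with the reading in which the value is chosen afresh.

The proof is built on the following function.

**3.7 Definition:** For $x\in\Omega$ and $u\in\mathbb R^n$, let

$$\sigma(x,u)=-\min_{h\in S}\max\Big\{\langle u,h\rangle;\ \min\{g^q(x),\langle\nabla g^q(x),h\rangle\},\ q=1,\dots,m\Big\},$$

and let $s(x)=\sigma(x,\nabla\phi(x))$.

Assumptions (3.2) are in force for the rest of this section.

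**3.8 Lemma:** For all $x\in\Omega$, $u\in\mathbb R^n$ and $\varepsilon\ge0$,

**3.9** $\qquad \tilde\Theta(x,u,\varepsilon)<-\varepsilon\iff\sigma(x,u)>\varepsilon.$

The function $s$ is continuous and nonnegative on $\Omega$, its zero set is $\Delta$, and

**3.10** $\qquad |\sigma(x,u)-s(x)|\le e_j\qquad\forall u\in\nabla_j\Phi(x).$

*Proof:* Each side of (3.9) says that some $h\in S$ satisfies $\langle u,h\rangle<-\varepsilon$ and, for every $q$,

$$g^q(x)<-\varepsilon\quad\text{or}\quad\langle\nabla g^q(x),h\rangle<-\varepsilon.$$

Taking $h=0$ in (3.7) gives $\sigma\ge0$, so (3.9) with $\varepsilon=0$ identifies the zero set of $s$. The minimum of a jointly continuous function over the fixed compact set $S$ is continuous, so $s$ is continuous. Finally, replacing $u$ by $\nabla\phi(x)$ changes the maximum in (3.7) by at most $\|u-\nabla\phi(x)\|_1$ for each $h\in S$. This gives (3.10). $\square$

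The next two lemmas are the usual Armijo step size argument, as in [1, (3.44)–(3.54)], with (3.9) supplying the lower bound on $\varepsilon$.

**3.11 Lemma:** For each $c>0$ there is a $t\in\{1,\frac12,\frac14,\dots\}$ with the following property. If Step 3, at any $x\in\Omega$, produces $\varepsilon\ge c$ and a direction $h$, then for $0<\lambda\le t$,

$$x+\lambda h\in\Omega\qquad\text{and}\qquad\phi(x+\lambda h)-\phi(x)\le\lambda\langle\nabla\phi(x),h\rangle+\lambda c/4.$$

*Proof:* The functions $F=\phi,g^1,\dots,g^m$ and their gradients are uniformly continuous on a compact neighborhood of $\Omega$. By the mean value theorem, we can therefore choose $t$ so that

$$F(x+\lambda h)-F(x)\le\min\{c,\ \lambda\langle\nabla F(x),h\rangle+\lambda c/4\}$$

for all these $F$, all $x\in\Omega$, $h\in S$ and $0<\lambda\le t$. This includes the claim about $\phi$. For the direction of Step 3, each $q$ satisfies $g^q(x)<-c$ or $\langle\nabla g^q(x),h\rangle\le-c$. In either case the displayed bound gives $g^q(x+\lambda h)\le0$. $\square$

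**3.12 Lemma:** Steps 2–6 of (3.5) always terminate. They define a trial which satisfies (2.1), with $T=\Omega$, $C_j=\Phi_j$ and $\Delta$ as in (3.4).

*Proof:* If Step 3 is reached, then $\sigma(x_i,u)>0$ by (3.9), and every $\varepsilon<\sigma(x_i,u)$ passes its test. So Step 3 terminates. Step 4 terminates by (3.11) with $c=\varepsilon$, and Step 6 can halve $\lambda$ only finitely often. Assumption (2.1)(i) is (3.2)(iii).

To prove (2.1)(ii), let $x^*\in\Omega\setminus\Delta$ and put

$$b=s(x^*)/3>0,\qquad U=\{x\in\Omega\mid s(x)>2b\},\qquad c=\min\{\varepsilon_0,\alpha_1b\}.$$

Since $s$ is continuous, $U$ is a neighborhood of $x^*$ in $\Omega$. Take $t$ from (3.11), and choose $N$ so that

$$e_j\le ct/12\qquad\text{and}\qquad\lambda_{\min}/2^j\le t\qquad\forall j\ge N.$$

Consider a trial from $x\in U$ at a level $j\ge N$. Since $e_j\le b$, (3.10) gives $\sigma(x,u)>b$. By (3.9), Step 3 is reached and rejects no $\varepsilon\le b$. It therefore ends with $\varepsilon\ge c$, and $\langle u,h\rangle\le-c$.

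If $\lambda$ comes down to $t$, then by (3.11) the point $x+th$ is feasible and

$$v'-v\ \le\ t\langle\nabla\phi(x),h\rangle+\frac{ct}4+2e_j\ \le\ t\langle u,h\rangle+\frac{ct}4+3e_j\ \le\ t\langle u,h\rangle+\frac{ct}2\ \le\ \frac t2\langle u,h\rangle,$$

so Step 5 accepts it. Step 6 cannot abandon the search earlier, because $t\ge\lambda_{\min}/2^j$. Hence Step 5 accepts some $\lambda\ge t$, and $v'-v\le\frac\lambda2\langle u,h\rangle\le-ct/2$. Thus (2.1)(ii) holds with $\delta=ct/2$. $\square$

We can now prove the main theorem.

**3.13 Theorem** (Klessig and Polak [1, (3.80)]): Suppose that (3.2) holds. Then every run of algorithm (3.5) either jams up at a point $x_i\in\Delta$, or constructs an infinite sequence $\{z_k\}$ all of whose accumulation points lie in $\Delta$.

*Proof:* Step 8 does not alter $x_i$, $v$, $j$ or $\tau$. By (3.12), Theorem (2.3) therefore applies. It settles the case of jamming. In the other case, $j\to\infty$, and $\{x_i\}$ is infinite with an accumulation point in $\Delta$, so that $\liminf s(x_i)=0$.

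Put $\sigma_i=\sigma(x_i,u_i)$. By (3.9), the sieve test is exactly

$$\sigma_i\le\rho_k,$$

and by (3.10), $\sigma_i-s(x_i)\to0$. Hence $\liminf\sigma_i=0$, so the test with any fixed $\rho_k>0$ is eventually passed, and $\{z_k\}$ is infinite. Along the selected indices we have $0\le\sigma_i\le\rho_k\to0$, so $s(z_k)\to0$. By continuity, $s$ vanishes at every accumulation point of $\{z_k\}$. $\square$

**3.14 Comment:** The instruction $v=v'$ was used only to show that failures occur infinitely often. Suppose instead that $v\in\Phi_j(x_i)$ is chosen afresh after each success. The same proof then gives the conclusion of (3.13) for every run in which $j\to\infty$. It also shows that $j\to\infty$ if the fresh value never exceeds the accepted one, as happens when each $\Phi_j$ is single valued.

## IV. Approximations for Min Max Problems Under Strict Concavity

Let $\Omega$ and $g$ be as in (3.2)(i), and let $Y\subset\mathbb R^r$ be nonempty, compact and convex. Let $f:\mathbb R^n\times\mathbb R^r\to\mathbb R$ be continuously differentiable, with $f(x,\cdot)$ strictly concave for all $x$ in an open set $V\supset\Omega$. Consider the cost

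**4.1** $\qquad \displaystyle\phi(x)=\max_{y\in Y}f(x,y).$

For $x\in V$ the maximizer $\xi(x)$ is unique. In this situation Danskin's theorem [9] states that $\phi$ is continuously differentiable on $V$, with $\nabla\phi(x)=\nabla_xf(x,\xi(x))$. Let the nonempty set $A(x,y)\subset Y$ consist of the possible results of one step, from $y$, of a method for maximizing $f(x,\cdot)$.

**4.2 Assumption** ([1, (4.10)]): For each $(x,y)\in\Omega\times Y$ with $y\ne\xi(x)$, there are a neighborhood $W$ of $(x,y)$ in $\Omega\times Y$ and a $\delta>0$ such that $f(x',y'')-f(x',y')\ge\delta$ for all $(x',y')\in W$ and $y''\in A(x',y')$.

**4.3 Approximations Subprocedure** ([1, (4.8)]): Given $x$ and $j$, start from any $\eta_0\in Y$ and take $j$ steps $\eta_{l+1}\in A(x,\eta_l)$. If a step does not increase $f(x,\cdot)$, discard it and stop early. At the final point $\eta$, return $f(x,\eta)$ and $\nabla_xf(x,\eta)$.

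**4.4 Theorem** (cf. [1, (4.9)]): Under the assumptions of this section, let $\Phi_j(x)$ and $\nabla_j\Phi(x)$ be the sets of possible outputs of (4.3). Then (3.2) holds, and hence Theorem (3.13) applies to the cost (4.1).

*Proof:* Since $f$ is bounded on $\Omega\times Y$, only (3.2)(ii) needs proof. The gap $d(x,y)=\phi(x)-f(x,y)$ is continuous on $\Omega\times Y$, takes values in some interval $[0,M]$, and vanishes only where $y=\xi(x)$.

Let $\gamma>0$. The gap is positive on the compact set where $\|\nabla_xf(x,y)-\nabla\phi(x)\|_1\ge\gamma$. Hence there is a $\beta\in(0,\gamma]$ such that both output errors are less than $\gamma$ whenever $d(x,\eta)<\beta$.

Cover the compact set $K=\{d\ge\beta\}$ by finitely many neighborhoods from (4.2). This gives a $\delta>0$ such that every step from a point of $K$ lowers $d$ by at least $\delta$. The gap never increases during (4.3), so if the final pair $(x,\eta)$ lies in $K$, all earlier pairs do too. In that case there was no early stop, and $j\delta\le M$. Therefore $e_j\le\gamma$ for all $j>M/\delta$. $\square$

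The particular min max routines [1, (4.14), (4.18)] and the extension to merely concave $f(x,\cdot)$ in [1, Section V] are not treated here.

## Appendix: Why the Accepted Value Is Kept

Suppose that Step 8 of (3.5) returned to Step 1, with an unrestricted new choice of $v$. We show that the conclusion of (3.13) could then fail.

Take $n=m=1$, $\phi(x)=x$ and $g(x)=x^2-4$. Let the approximations be exact for $j\ge1$, and let $\Phi_0(x)=\{0,-1\}$ and $\nabla_0\Phi(x)=\{-1,1\}$. Then (3.2) holds. Start with $x_0=0$, $j=0$, $\varepsilon_0=\tau=1$ and $\rho_0=\frac12$. For $x\in\{0,1\}$ and $\varepsilon\le1$, the set $I(x,\varepsilon)$ is empty, so $\tilde\Theta(x,\pm1,\varepsilon)=-1$.

Choose $u=-1$ at $x=0$ and $u=1$ at $x=1$, and always choose $v=0$ and $v'=-1$. Every trial succeeds, with $h=-u$ and $\lambda=1$, and the iterates alternate between $0$ and $1$. The sieve test reads $-1\ge-\frac12$ and is never passed. This run neither jams up nor constructs any $z_k$.

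## Conclusion

Under the assumptions of Klessig and Polak, and with accepted cost values carried forward, their theorem follows from three facts. Failures occur infinitely often. They can accumulate only where the continuous function $s$ vanishes. The sieve is a threshold test on $s$, up to an error which tends to zero. The equivalence (3.9) underlies the last two facts and replaces the whole analysis of how the $\varepsilon$-active sets vary.
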